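# The One-Flavor Spectral Density of Lattice QCD₃ at a Fixed Number of Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a local lattice gauge theory in three dimensions for which the one-flavor microscopic spectral density of Verbaarschot and Zahed can be proved. It has gauge group $U(N_c)$, infinite coupling, and one parity-symmetrized determinant of a Ginsparg–Wilson operator. For every fixed $N_c$ above an absolute constant, the density converges to the random matrix formula as the volume tends to infinity. The condensate in this formula is smaller than the one in the partition function, by a fraction between $1/(16N_c)$ and $C/N_c$. Both results come from an exact identity between the unquenched density and the lengths of classical loops.

---

The eigenvalues of the Dirac operator closest to zero determine the condensate [2] and obey sum rules [3]. Verbaarschot and Zahed [1] proposed that in three dimensions their distribution is that of a Hermitian random matrix model, even for an odd number of flavors, when the weight changes sign. For one flavor and even matrix size $N$, the normalized partition function and the microscopic density $\rho_S(z)=\lim N^{-1}\rho(z/N)$ of that model are

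$$Z(m)=\cosh (N\Sigma m),\qquad \rho_S(z)=\frac{\Sigma^2z}{2}\big[J_{1/2}^2-J_{3/2}J_{-1/2}\big](\Sigma z)=\frac{\Sigma}{\pi}\Big(1-\frac{\sin 2\Sigma z}{2\Sigma z}\Big).\tag{1}$$

The odd-flavor density is known to be independent of the potential in one-matrix models [4]. It has been rederived with replicas [5], and Chern–Simons terms have been added to the model [6]. These works start from a matrix model or from an effective theory. We know of no earlier proof of (1) for a local gauge theory with a fixed gauge group in the thermodynamic limit.

In this letter we give such an example, and it also shows where the proposal stops. The density has exactly the form (1), but the two occurrences of $\Sigma$ in (1) are different numbers.

Consider the torus $(\mathbb Z/2L\mathbb Z)^3$, $L\ge2$, with independent Haar distributed links $U_{x,\mu}\in U(N_c)$. Let $(T_\mu\psi)(x+\hat\mu)=U_{x,\mu}\psi(x)$, let $\gamma_\mu$ be the Pauli matrices, and put

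$$W_\mu=\frac{1+\gamma_\mu}{2}\,T_\mu+\frac{1-\gamma_\mu}{2}\,T_\mu^\dagger,\qquad V=(W_3W_2W_1)^2 .$$

We restrict $V$ to the sites whose three coordinates are even. It is then a unitary matrix of size $N=2N_cL^3$, a gauged form of the Weyl automaton of [7].

The operator $\mathcal D=1-V$ has finite range and satisfies the Ginsparg–Wilson relation $\mathcal D+\mathcal D^\dagger=\mathcal D^\dagger\mathcal D$ of odd dimensions [8]. Its naive continuum limit is proportional to $\gamma_\mu D_\mu$. The free operator has a doubler, so "one flavor" will mean one determinant.

The reflection $x_1\leftrightarrow x_3$, combined with a spin rotation, sends $V$ to $V^\dagger$. Write the eigenvalues of $V$ as $e^{-i\lambda_k}$, and average the determinant with its parity image:

$$\Delta_m=\tfrac12\det\big(e^{m/2}-e^{-m/2}V\big)+\tfrac12\det\big(e^{-m/2}-e^{m/2}V^\dagger\big)=\cos\Big(\tfrac12\sum_k\lambda_k\Big)\prod_k2\sinh\frac{m+i\lambda_k}{2}.$$

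This is the lattice version of the weight of [1], which is $\prod_k(m+i\lambda_k)$ times an even function independent of the mass. We define

$$Z(m)=\langle\Delta_m\rangle,\qquad \rho(\lambda)=\frac1{Z(0)}\Big\langle\Delta_0\sum_k\delta(\lambda-\lambda_k)\Big\rangle .$$

**Theorem.**

*(a) For all $L\geq2$ and $N_c\ge1$, the density $\rho$ is nonnegative and $Z(m)=\cosh(N\Sigma m)$ with $\Sigma=\frac12$. As $L\to\infty$, $\rho/N$ converges weakly to a continuous density $\rho_C$. Put $\Sigma_*=\pi\rho_C(0)$.*

*(b) There are absolute constants $N_0$ and $C$ such that for every fixed $N_c\ge N_0$, locally uniformly in $z$,*

$$\lim_{L\to\infty}\frac1N\,\rho\Big(\frac zN\Big)=\frac{\Sigma_*}{\pi}\Big(1-\frac{\sin2\Sigma_*z}{2\Sigma_*z}\Big),\tag{2}$$

*and*

$$\frac1{16N_c}\le 1-\frac{\Sigma_*}{\Sigma}\le\frac{C}{N_c}.\tag{3}$$

We first express $\rho$ through classical loops. The closest earlier identity is for the *quenched* density of $SU(2)$ network models [9]. The quenched density of our model is flat, and it is the fermion determinant that produces the loops.

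The six steps in $V$ take the parities of the coordinates through $000,100,110,111,011,001$ and back to $000$. No link is used in two different steps or in both directions. From now on a *link* is one of the $12L^3$ links that are used, with its orientation. Each site of these six classes has two incoming and two outgoing links.

In the eigenbases of the $\gamma_\mu$ we can write $V=U_6C_6\cdots U_1C_1$, up to unitary equivalence. The $U_a$ are block diagonal with independent Haar blocks, one for each link. The $C_a$ are direct sums of $2\times2$ unitary matrices, one for each site and color, with all entries of modulus $2^{-1/2}$.

Now replace each $2\times2$ block by a fair coin that chooses one of the two matchings of incoming to outgoing links. Replace each Haar block by a uniform permutation of the colors. An *edge* is a pair $(v,c)$ of a link and a color. Its *tail* is $v$, and its *head* is the next link $v'$ chosen by the coin. Its successor is $\sigma(v,c)=(v',c')$, where $c'$ is the image of $c$ under the permutation of $v'$. We call this step a *transition* at $v'$.

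The cycles of the permutation $\sigma$ are the *loops*. Let $6\ell$ be the length of the loop through a uniformly chosen edge, and let $p_k=\mathbb P(\ell=k)$. We claim that

$$\big\langle\det(1-yV^\dagger)\,\mathrm{Tr}\,V^k\big\rangle=\begin{cases}-Ny^kp_k,&k>0,\\ N,&k=0,\\0,&k<0.\end{cases}\tag{4}$$

Multiplying $U_1$ by a phase multiplies $V$ by that phase. This settles $k\le0$. For $k>0$ it leaves only the term $(-y)^k\,\overline{\mathrm{Tr}\,\Lambda^kV}$ of the determinant.

Consider the representation $R(g)=\Lambda^k\bar g\otimes g^{\otimes k}$. For each $k$-tuple $I$ of distinct indices let

$$\psi_I=(\bar e_{i_1}\wedge\dots\wedge\bar e_{i_k})\otimes e_{i_1}\otimes\dots\otimes e_{i_k}.$$

These orthonormal vectors span the space $\mathcal W$ of vectors fixed by all diagonal phases. Permutation matrices act on them by permuting the tuples.

The average of $R(U_a)$ is an orthogonal projection with range in $\mathcal W$. On $\mathcal W$ it equals the average over color permutations. Indeed, a vector fixed by the unitary groups is fixed by the permutations. Conversely, the sum of the $\psi_I$ over an orbit of the permutations is built from the invariant tensors $\sum_c\bar e_c\otimes e_c$.

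Only the compression of $R(C_a)$ to $\mathcal W$ therefore matters. Its matrix elements are

$$\langle\psi_J,R(C_a)\psi_I\rangle=\overline{\det (C_a)_{JI}}\;\prod_q(C_a)_{j_qi_q},$$

and they factorize over the $2\times2$ blocks $g$. A block containing one index gives $\frac12$. A block containing two gives $\overline{\det g}\,g_{11}g_{22}=|g_{11}|^2=\frac12$ or $-\overline{\det g}\,g_{12}g_{21}=|g_{12}|^2=\frac12$. These are the transition probabilities of the coins.

Let $\chi$ be the cyclic shift of the last $k$ tensor factors. It commutes with $R$, and $\overline{\mathrm{Tr}\,\Lambda^kV}\,\mathrm{Tr}\,V^k=\mathrm{Tr}\,R(V)\chi$. It maps $\psi_I$ to $(-1)^{k-1}$ times the vector of the shifted tuple. The average of the trace is thus $(-1)^{k-1}$ times the expected number of tuples that $\sigma^6$ shifts cyclically, which is $Np_k$. This proves (4).

It follows that $Z(m)=\cosh(Nm/2)$ and

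$$\rho(\lambda)=\frac N{2\pi}\big(1-\mathbb E\cos\ell\lambda\big).\tag{5}$$

For $L$ large, each $p_k$ equals its value on the infinite lattice. Let $\zeta$ be the probability that an edge of the infinite lattice lies on an infinite path, averaged over the edges of a unit cell. Then (5) proves part (a), with $\Sigma_*=\zeta/2$.

For $\ell=1$, the last three steps must be opposite to the first three, the sixth must use the initial link, and the color must return. Hence $1-\zeta\ge p_1=1/(16N_c)$, which is the lower bound in (3). The rest of the theorem follows from (5) and the next statement.

**Proposition.** *For fixed $N_c\ge N_0$ we have $\zeta\ge1-C/N_c$, and as $L\to\infty$ the law of $\ell/N$ converges to $(1-\zeta)\delta_0$ plus Lebesgue measure on $[0,\zeta]$.*

This is the length law of a Poisson–Dirichlet distribution, as expected for loop models in three dimensions [10]. For the interchange process, that distribution was obtained on the complete graph in [11], and infinite cycles in dimension five and higher in [12]. Lattices of dimension three and higher were treated recently in [13]. Our loop model is different, and we give an independent proof.

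The proof protects a determinantal Ward identity by a stopping rule. The use of such identities in a multiscale argument comes from [14], and the counting of binary trees from [15]. We write $n=N_c$. The constants $c,C$ are absolute, while $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ and may depend on $n$.

We begin with geometry. Let $\Gamma$ be the graph whose vertices are the links, two links being adjacent when one ends where the other starts. A *cube* consists of the twelve links that start in $2x+\{0,1\}^3$. Six of them form a hexagon, and the other six lead from it to the six neighboring cubes. So cubes are connected in $\Gamma$, and cubes that share a face are adjacent.

Put $b=10^5$, define $K$ by $b^K\le L<b^{K+1}$, and set

$$\kappa=\lfloor\sqrt K\rfloor,\qquad M=n2^\kappa,\qquad r=\lfloor\sqrt L\rfloor .$$

Divide each axis into $b^K$ intervals of between $1$ and $b$ cubes. Their products are the *0-cells*. Each has at most $n_0=12b^3$ vertices. A $(j+1)$-cell is a $b\times b\times b$ block of $j$-cells, called its children, so that the $K$-cell is the whole torus. A set of vertices is *sparse* if, for every $j$, it has at most $n_02^j$ points in each $j$-cell.

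Suppose that some 0-cells are declared *dead*. Call a larger cell dead if at least two of its children are dead. A cell is *open* if neither it nor any cell containing it is dead. Let $\Omega$ be the union of the open 0-cells, and let $\mathcal E(f)$ be the sum of $(f(v)-f(v'))^2$ over adjacent $v,v'\in\Omega$.

**Lemma 1.**

*(i) If $\Omega\ne\emptyset$, then for each real function $f$ there is a number $f_*$ such that $\sum_{v\in S}(f(v)-f_*)^2\le C\mathcal E(f)$ for all sparse $S\subset\Omega$.*

*(ii) If no $\kappa$-cell is dead, then every path in $\Gamma$ whose ends are at least $100b^\kappa$ apart meets $\Omega$. Here distance is counted in 0-cells, in the maximum norm.*

*Proof.* (i) For an open 0-cell $Q$ let $f_Q$ be the mean of $f$ on $Q$. For a larger open cell let $f_Q$ be the mean of the values of its $b^3$ children, where a dead child receives the value of an adjacent sibling. We show that open $j$-cells sharing a face satisfy

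$$(f_Q-f_{Q'})^2\le 2n_04^{-j}\,\mathcal E_{Q\cup Q'},\tag{6}$$

where the subscript restricts the sum in $\mathcal E$. For $j=0$ this follows from connectedness.

For $j\geq1$ the children form a $b\times b\times2b$ grid with at most two dead points. Let $E$ be the sum of squared differences over adjacent open children. At most twelve bonds touch the dead points. Each compares the values of two open points in a common $4\times4\times4$ box, and this box stays connected when two points are removed. The sum over all bonds is therefore at most $(1+12\cdot64)E=769E$.

Cauchy–Schwarz along the $b^2$ long lines gives $(f_Q-f_{Q'})^2\le(2/b)\,769E$. By induction $E\le6\cdot2n_04^{1-j}\mathcal E_{Q\cup Q'}$. Since $12\cdot769/b<\frac14$, this proves (6).

Let $f_*$ be the value of the $K$-cell. Write $f(v)-f_*$ as a telescoping sum along the cells $Q_j$ containing $v$. The open children of a cell are connected, so by (6) the square of the $j$-th term is at most $C4^{-j}\mathcal E_{Q_j}$. Its sum over $S$ is at most $C2^{-j}\mathcal E(f)$. Minkowski's inequality finishes the proof.

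(ii) The complement of $\Omega$ is the union of the maximal dead cells. These have level below $\kappa$, and no two of them are siblings. We show by induction that a path covered by such cells of level at most $j$ moves less than $100b^j$.

Until it has moved that far, it meets at most eight $(j+1)$-cells, and hence at most eight maximal dead $j$-cells. Splitting the path at its last exits from these bounds its displacement by $8b^j+9\cdot100b^{j-1}+16<100b^j$. For $j=0$ the middle term is absent. ∎

Next we set up an exploration of the loops. Fix $M$ *reference* edges and at most four *test* edges, and call them all *marks*. A *contact* is an ordered pair of distinct edges with the same tail, and test marks may form contacts. We assume that the marks are *separated*: apart from the two members of a contact, they are at least $4r$ cubes apart.

The *ball* of a mark consists of the cubes within distance $r$ of its tail. A mark is *long* if the path from it reaches an edge with tail outside the ball before it reaches a mark.

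Condition on the coins. Each vertex then has $n$ incoming and $n$ outgoing edges, matched by independent uniform bijections. We reveal transitions one at a time. The revealed transitions join the edges into closed loops and open paths. Each open path is either *cut* or *free*, and the free paths are single edges. Initially all edges are cut. There are two operations.

- To *release* a cut edge that is not a mark, ask whether the rest of its loop consists of free edges. If not, the edge becomes free. If so, trace the loop, starting from this edge.
- To *extend* a cut path, trace its continuation until it joins a cut path, possibly itself.

The path being traced counts as cut. We proceed in four stages.

1. Release all unmarked edges whose tails lie in the balls.
2. Extend each mark once. This decides which marks are long. End the exploration if a test mark is not long.
3. Release all remaining cut single edges. One cut path is left for each long mark.
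4. For each test mark in turn, extend the path of which it is the last mark.

A 0-cell is dead from the start if, at one of its sites, one of the two coin outcomes occurs for fewer than $n/4$ colors. For large $n$ these independent events have probability at most $e^{-n/10}$. A 0-cell of $\Omega$ dies when the number of transitions revealed in it reaches $n/32$.

A reference mark is *grounded* if it is the first edge of a cut path and its tail lies in $\Omega$. We *halt* as soon as a $\kappa$-cell is dead or fewer than $M/4$ marks are grounded.

In a state $s$ of the exploration, let $d(v)$ be the number of unrevealed transitions at $v$, and discard the vertices with $d(v)=0$. Let $A(v,v')$ be the number of free edges from $v$ to $v'$. For a function $t$ on the vertices with $0\le t<1$, put

$$\xi=\frac1{1-t},\qquad B_t=\mathrm{diag}\big(d(1-t)\big)-A,\qquad w_t(s)=\mathbb E\Big[1_s\,\Theta\prod_\eta(1-\xi^\eta)\Big].$$

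Here $1_s$ is the indicator of the revealed transitions. The product runs over the loops $\eta$ made of free edges, and $\xi^\eta$ is the product of $\xi$ over the transitions of $\eta$.

Between operations, $\Theta=1$. During a tracing, $\Theta$ is the product of $\xi$ over the transitions that remain until a cut path is reached, times the indicator that this cut path is *admissible*. In a release only the traced path is admissible. In an extension all cut paths are.

Thus $w_0(s)$ is the probability of the state $s$. The definition gives two recursions, in which $s'$ runs over the possible next states:

$$w_t(s)=\sum_{s'}w_t(s')\quad\text{(question in a release)},\qquad w_t(s)=\xi(a)\sum_{s'}w_t(s')\quad\text{(transition at $a$)}.\tag{7}$$

Between operations we have

$$w_t(s)=\mathbb E[1_s]\,\frac{\det B_t}{\prod_vd(v)(1-t(v))}.\tag{8}$$

To see this, expand $\prod_\eta(1-\xi^\eta)$ over sets of loops. Suppose a set passes some vertex twice. At the first such vertex, exchange the successors of the first two incoming edges that it uses. This changes the number of loops by one and preserves the edges and the probability, so these terms cancel. What remains is the cycle expansion of $\det(1-\mathrm{diag}(\xi/d)A)$.

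During a tracing whose path has head $a$, and for invertible $B_t$, the right side of (8) is multiplied by

$$F=\sum_{P\ \text{admissible}}B_t^{-1}(a,\mathrm{tail}\,P).\tag{9}$$

Indeed, the contribution of a given $P$ does not depend on how the heads and tails of the cut paths are paired. We may therefore assume that $P$ is the traced path. Its contribution is then (8) with $P$ cut minus (8) with $P$ free, and the matrix determinant lemma gives (9).

**Lemma 2.** *Let $n\ge N_0$. Take $h\le2^{\kappa+1}$ 0-cells, with at most $2^j$ of them in any $j$-cell. The probability that all of them are dead when the exploration ends or halts is at most $e^{-cnh}$.*

*Proof.* Let $S$ be the set of their vertices. Each vertex $v$ is the head of $d(v)$ open paths and the tail of $d(v)$ open paths, so

$$\langle f,B_0f\rangle=\frac12\sum_{\text{free}}\big(f(\text{tail})-f(\text{head})\big)^2+\frac12\sum_{\text{cut}}\big(f(\text{tail})^2+f(\text{head})^2\big).\tag{10}$$

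Consider a state at which we have not halted, or one of its next states with $\Omega$ not yet updated. Adjacent vertices of $\Omega$ are joined by at least $n/8$ single-edge paths, and $d\ge n/2$ on $\Omega$. The set $T$ of tails of grounded marks is sparse and has at least $M/5$ points. Therefore

$$\langle f,B_0f\rangle\ge\frac n{64}\,\mathcal E(f)+\frac14\sum_{v\in T}f(v)^2.\tag{11}$$

Lemma 1(i) for $T$ gives $Mf_*^2\le C\mathcal E(f)+C\sum_Tf^2$. Apply it again to $S\cap\Omega$, using $|S|\le2n_0M/n$. This gives an absolute $\theta\in(0,\frac12)$ with

$$2\theta\sum_{v\in S\cap\Omega}d(v)f(v)^2\le\langle f,B_0f\rangle .\tag{12}$$

Let $t$ equal $\theta$ on a subset of $S\cap\Omega$ and $0$ elsewhere. Suppose first that some component of the graph of free edges contains no end of a cut path. By (10) and (12), $t$ vanishes on that component. The component must contain a free loop, so $w_t(s)=0$, and we can ignore the state.

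Otherwise $B_t$ has positive definite symmetric part and nonpositive off-diagonal entries. It is then a nonsingular M-matrix: its determinant is positive, and its inverse is nonnegative and increases with $t$. In particular $w_t(s)\ge0$. For $v\in S\cap\Omega$ and $f=B_t^{-1}(\cdot,v)$,

$$f(v)=\langle f,B_tf\rangle\ge\tfrac12\langle f,B_0f\rangle\ge\theta d(v)f(v)^2.\tag{13}$$

Hence $\theta d(v)B_t^{-1}(v,v)\le1$. Lowering $t(v)$ from $\theta$ to $0$ therefore multiplies $\det B_t$ by at most $2$. By (8) and (9), it multiplies $w_t(s)$ by at most $2$.

Starting an extension multiplies $w_t$ by $F$. The row sums of $B_0$ count the tails of cut paths, so

$$F=1+\sum_vB_t^{-1}(a,v)\,d(v)t(v).$$

Since $a$ is the head of a cut path, (10) and (13) give $B_t^{-1}(a,v)^2\le4/(\theta d(v))$. Each term of the sum is thus at most $n$, and it vanishes unless $v$ can be reached from $a$ along free edges. A given $v$ can be reached in at most two extensions of stage 2 and four of stage 4. The product of all the factors $F$ is therefore at most $(2n)^{6|S|}$.

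Now use $t=\theta$ on the current set $S\cap\Omega$. Lower $t$ to zero at each vertex when that vertex leaves $\Omega$, and at all remaining vertices at the end. Let $Y$ count the transitions revealed at vertices of $S$ while they are in $\Omega$. Initially $w_t=1$. Iterating (7) over the finite tree of states gives

$$\mathbb E\,(1-\theta)^{-Y}\le2^{|S|}(2n)^{6|S|}\le(4n)^{6n_0h}.$$

If all $h$ cells are dead, then either at least half of them were dead from the start, or $Y\ge nh/64$. The probability is at most

$$2^he^{-nh/20}+(4n)^{6n_0h}e^{-\theta nh/64},$$

which is at most $e^{-cnh}$ for large $n$. ∎

A dead $k$-cell contains a binary tree with $2^k$ dead 0-cells as leaves, and there are at most $b^{6\cdot2^k}$ such trees. After increasing $N_0$ and decreasing $c$, we obtain

$$\mathbb P(\text{a given $k$-cell is dead at the end})\le e^{-cn2^k},\qquad k\le\kappa.\tag{14}$$

The probability that some $\kappa$-cell dies is thus at most $b^{3K}e^{-cn2^\kappa}=o(M^{-9})$.

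Suppose instead that we halt with no dead $\kappa$-cell, and that at most $M/4$ reference marks have been found not to be long. Then at least $M/4$ of them have their tails in dead cells, of levels $k_i<\kappa$. Select such marks until $h=\sum_i2^{k_i}$ first reaches $2^\kappa$.

There are at most $(en)^{2^\kappa}$ choices of marks, $2^h$ choices of levels and $b^{6h}$ choices of trees. By separation, Lemma 2 applies to the union of the leaves. This event too has probability $o(M^{-9})$.

When all test marks are long, a mark that is not long lies on a loop with no other mark. So $\sigma$ induces a permutation $\tau$ of the long marks, which sends each to the next one on its loop.

**Lemma 3.** *Let $n\ge N_0$ and let $L$ be large.*

*(i) A mark that is not part of a contact is long with probability at least $1-C/n$.*

*(ii) On the event that all test marks are long, replace $\tau$ by a uniform permutation of the long marks. This changes the joint law of the set of long marks and the images of the test marks by $O(M^{-9})$ in total variation.*

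*Proof.* (i) Let the mark have tail $v$ and head $a$. By the estimates above, the probability of halting in stage 1 is $o(1)$. By (14), at the end of that stage $v\in\Omega$, except with probability $2e^{-cn}+o(1)$. On this event, (9) and (13) show that the conditional probability of not being long is

$$B_0^{-1}(a,v)\le B_0^{-1}(v,v)\le C/n .$$

The first inequality holds because a Green function is largest at its source.

(ii) The reference marks are long independently. By (i), more than $M/4$ of them fail to be long with probability at most $e^{-cM}$. The total probability of halting is therefore $o(M^{-9})$.

Consider a state in stage 4, between operations, at which we have not halted. Fix a cut path $P$ and let $\varphi=B_0^{-1}(\cdot,\mathrm{tail}\,P)$. By (9), the value of $\varphi$ at the head of a cut path is the conditional probability that its extension joins $P$. These values sum to one, because $P$ has exactly one predecessor. Also $\langle\varphi,B_0\varphi\rangle=\varphi(\mathrm{tail}\,P)\le1$, so $\mathcal E(\varphi)\le C$ by (11).

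Let $a$ be one of these heads. It is at least $r$ cubes from the tail of every cut path, and $\varphi$ is harmonic for the free edges away from those tails.

Consider the vertices reachable from $a$ along free edges within $\{\varphi\ge\varphi(a)\}$. They include a tail of a cut path. Otherwise the maximizers of $\varphi$ among them would form a closed class, and $B_0$ would be singular. Hence there is a path from $a$ to such a tail on which $\varphi\ge\varphi(a)$. In the same way there is one on which $\varphi\le\varphi(a)$.

Since $(2b)^{20\kappa}=o(r)$, each of these paths crosses $2^{20\kappa}$ annuli around $a$ of width $b^{20\kappa}$, separated by gaps of twice that width, measured in 0-cells. By Lemma 1(ii), it meets $\Omega$ in each annulus. Choosing one such point in each annulus gives a sparse set. Lemma 1(i), applied to the first path if $\varphi(a)\geq\varphi_*$ and to the second otherwise, yields

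$$|\varphi(a)-\varphi_*|\le C2^{-10\kappa}=O(M^{-10}).$$

Thus each extension joins each available path with the uniform probability, up to $O(M^{-10})$. There are at most four extensions, each with at most $M+4$ outcomes. ∎

We can now prove the Proposition. Let $\zeta_r$ be the probability that a uniformly chosen edge is long. It tends to $\zeta$, so Lemma 3(i) gives $\zeta\ge1-C/n$.

Call a pair of test marks *good* if both are long. We compare two types of pairs. A pair of type 1 is a uniformly chosen contact, and $q_1$ is the probability that it is good. A pair of type 2 consists of two independent uniform edges, and we put $q_2=\zeta_r^2$.

To bound $q_1$, let $\nu$ count the edges out of a vertex whose paths leave its ball before returning to that vertex. The number $\nu$ does not depend on the permutation at the vertex. Averaging over that permutation, a uniform outgoing edge fails to be long with probability $(n-\nu)/(n(\nu+1))$. This is at least $\frac14$ when $\nu\le1$. By Lemma 3(i), $\mathbb P(\nu\ge2)\ge\frac12$, and so $q_1\ge n^{-2}$.

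Choose the reference marks independently and uniformly. Together with at most four random test marks, they are separated except with probability $O(M^2L^{-3/2})=o(M^{-9})$. For an edge $e$, let $\mathrm{next}(e)$ be the first reference mark after $e$ on its loop, if there is one. Given $\sigma$ and the reference marks, define for reference marks $g,g'$

$$\mu_\alpha(g,g')=q_\alpha^{-1}\,\mathbb P\big(\text{a pair $(e,e')$ of type $\alpha$ is good},\ \mathrm{next}(e)=g,\ \mathrm{next}(e')=g'\big).$$

The quantity $q_\alpha q_\beta\,\mathbb E\sum\mu_\alpha\mu_\beta$ is the probability that two independent pairs are good and have the same next reference marks. This event is determined by the set of long marks and the images of the four test marks under $\tau$. The goodness of the two pairs and the number of long reference marks depend on disjoint regions. By Lemma 3(ii), $\mathbb E\sum\mu_\alpha\mu_\beta$ is therefore independent of $\alpha$ and $\beta$, up to $O(M^{-9})$. By Cauchy–Schwarz,

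$$\mathbb E\sum_{g,g'}|\mu_1-\mu_2|\le M\Big(\mathbb E\sum_{g,g'}(\mu_1-\mu_2)^2\Big)^{1/2}\longrightarrow0.\tag{15}$$

Fix $j\ge2$. Take a pair $(e_1,e_2)$ of type $\alpha$ and independent uniform edges $e_3,\dots,e_j$. For $\omega\in S_j$, let $q_\alpha P_\alpha(\omega)$ be the probability that the pair is good, the other edges are long, and $\sigma$ induces $\omega$ on the $j$ edges.

Lemma 3(ii), applied to at most three of these edges at a time, shows that the marks $\mathrm{next}(e_i)$ exist and are distinct, except on a part of this event of probability $O(1/M)$. When they do, $\omega$ is also the permutation induced on these marks. Hence (15) gives $P_1(\omega)-P_2(\omega)\to0$.

For a contact, exchanging the predecessors of $e_1$ and $e_2$ preserves the law of $\sigma$. It preserves the goodness of the pair, and it does not affect the balls of distant edges. It replaces $\omega$ by $(12)\omega$. Thus $P_1(\omega)-P_1((12)\omega)\to0$, and the same holds for $P_2$.

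In type 2 the $j$ edges are exchangeable, so this holds for every transposition. The permutation induced on $j$ independent edges, given that they are long, is therefore asymptotically uniform. It is a single cycle with limiting probability $1/j$. Separated edges on a common loop are automatically long, and so

$$\mathbb E\,(\ell/N)^{j-1}=\mathbb P(\text{$j$ independent edges lie on one loop})\longrightarrow\frac{\zeta^j}{j}.$$

These are the moments of the law in the Proposition, which is now proved. Substitution in (5) gives

$$\frac1N\,\rho\Big(\frac zN\Big)\longrightarrow\frac1{2\pi}\Big(\zeta-\frac{\sin\zeta z}{z}\Big).$$

This is (2), and the proof of the Theorem is complete. ∎

The same formulas give the sum rule for the inverse squares of the eigenvalues:

$$\frac1{N^2}\int_{-\pi}^{\pi}\frac{\rho(\lambda)\,d\lambda}{4\sin^2(\lambda/2)}=\frac{\mathbb E\,\ell}{2N}\longrightarrow\Sigma_*^2 .$$

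The matrix model of [1] gives $\Sigma^2$ here, with the $\Sigma$ of the partition function. By (3), that value is not attained for any fixed $N_c\ge N_0$, although the partition function is exactly $\cosh(N\Sigma m)$ in every volume.

The difference can be traced to the parity anomaly [16]. Keep only the determinant $\det(1-V^\dagger)$, which differs from its parity image by the phase $\det V^\dagger$. By (4), the density is then $\frac N{2\pi}(1-\mathbb E\,e^{i\ell\lambda})$. Its real part is (5), but the finite loops give it an odd part that survives in infinite volume.

Per eigenvalue, the principal value integral of this odd part against $\frac12\cot(\lambda/2)$ has modulus $\frac12\sum_kp_k=\Sigma-\Sigma_*$, with the $p_k$ of the infinite lattice. This is the principal value term in the Banks–Casher relation of [1]. It vanishes for an even spectrum, but it is nonzero for each of the two determinants in $\Delta_0$.

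In summary, the one-flavor density of Verbaarschot and Zahed holds exactly in the thermodynamic limit of a three-dimensional gauge theory at infinite coupling, for every fixed $N_c\ge N_0$. Its scale is the Banks–Casher value $\Sigma_*$, which falls short of the condensate in the partition function by a fraction of order exactly $1/N_c$.

The constant $N_0$ is very large, and we have not tried to reduce it. The identity (4) uses a single determinant and independent $U(N_c)$ links. The higher correlation functions, three or more flavors, the group $SU(N_c)$ and finite coupling are not covered by this argument.
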